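# On the global complexity of Josephy-type methods for monotone generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods for the generalized equation $0\in f(x)+F(x)$ which, like the Josephy–Newton and Josephy–Halley methods, access $F$ only by solving linearized inclusions. Here $f$ is monotone on a whole Euclidean space, $F$ is maximal monotone, and we seek bounds independent of the dimension.

We prove that every deterministic method of this kind needs, in the worst case, at least order $\varepsilon^{-1/5}$ linearized inclusions to reach the residual $\varepsilon$, even if it knows $f$ completely. This bound is attained, up to logarithms, for monotone cubic mappings and for polynomial convex–concave saddle mappings of any fixed degree. If $f$ merely has a Lipschitz derivative of order $p-1$, then $\tilde O(\varepsilon^{-(3p+1)/(15p-5)})$ inclusions suffice. This holds for all monotone $f$ when $p\in\{4,5\}$, and for saddle mappings for every $p\ge4$. All these upper bounds improve on $\varepsilon^{-1/4}$, the optimal evaluation complexity under a Lipschitz second derivative.

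## 1 Introduction

Consider the generalized equation
$$0\in f(x)+F(x),\tag{1}$$
where $f$ is smooth and $F$ is set-valued. Josephy [9] extended Newton's method to (1) by linearizing $f$ and keeping $F$. Roubal and Valdman [17] added a corrector in the spirit of Halley,
$$\begin{aligned}0&\in f(x_k)+f'(x_k)(u_{k+1}-x_k)+F(u_{k+1}),\\ 0&\in f(x_k)+\big(f'(x_k)+\tfrac12f''(x_k)(u_{k+1}-x_k)\big)(x_{k+1}-x_k)+F(x_{k+1}),\end{aligned}$$
and proved local cubic convergence under metric regularity and Lipschitz continuity of $f''$. Although this scheme uses a higher derivative, each of its subproblems is still a *linearized inclusion*
$$0\in b+Ax+F(x).\tag{2}$$
This raises the following question: *how much can higher derivatives and higher smoothness achieve when only the subproblems (2) can be solved?* The local order is a poor measure here, since two Josephy–Newton steps already have order four. We therefore count the inclusions (2) needed to obtain $\operatorname{dist}(0,f(x)+F(x))\le\varepsilon$ from an arbitrary starting point, for monotone $f$ and maximal monotone $F$.

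Monteiro and Svaiter [12] analysed a global Newton-type method for such problems, and methods of higher order followed in [1, 5, 11]. If $f^{(p-1)}$ is Lipschitz continuous, the optimal number of evaluations of $f,\dots,f^{(p-1)}$ is now known to be $\varepsilon^{-2/(3p-1)}$ up to logarithms [8, 19, 20]. For $p\ge3$ these tensor methods have nonlinear subproblems. Their efficient solution was posed as an open problem in [1]; see [18] for $p=3$. For monotone equations, the third-order bound $\varepsilon^{-1/4}$ has recently been reached with Jacobians only; see [21] and the references therein. We know of no better bound for linearized subproblems, whatever the smoothness of a general monotone $f$. In convex minimization, on the other hand, second-order methods reach $\varepsilon^{-1/5}$ up to logarithms [10], building on [14, 15].

We show that $1/5$ is the limit of linearization, and that the exponent $1/4$ can be lowered for mappings that are not gradients. The table gives the exponents of $1/\varepsilon$, ignoring logarithms. In each row, $f$ is monotone on the whole space.

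| Class of $f$ | Upper bound | Lower bound |
|---|---|---|
| cubic polynomial mappings | $1/5$ | $1/5$ |
| polynomial saddle mappings of degree at most $m$, for fixed $m\ge3$ | $1/5$ | $1/5$ |
| saddle mappings with Lipschitz $f^{(p-1)}$, $p\ge4$ | $\frac15+\frac2{15p-5}$ | $1/5$ |
| Lipschitz $f'''$ | $13/55$ | $1/5$ |
| Lipschitz $f^{(4)}$ | $8/35$ | $1/5$ |

The lower bounds in [3, 8] hide $f$ from the method, so they say nothing once the available derivatives determine $f$. We give $f$ away and hide $F$. Our bound therefore covers every deterministic variant of the Josephy–Halley method, of any order.

The upper bounds rest on a rigidity property related to Korn's inequality. At a suitable scale, a smooth monotone mapping differs from an affine skew mapping by a term controlled by its own monotonicity gap. In the cases listed above, this gap is equivalent to an explicit convex function. A bounded number of mirror descent steps [13] then reduces the problem to ones whose nonlinear part is a gradient, and these can be accelerated. This reduction is the new ingredient. It resembles iterative refinement in convex optimization [2, 4]. The acceleration itself combines ideas from [6, 7, 8].

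The paper is organized as follows. Section 2 fixes the notation and the model of computation. Section 3 develops the acceleration scheme. In Section 4 we prove the rigidity property and a local convergence theorem. Section 5 contains the global upper bound, and Section 6 the lower bound.

## 2 Preliminaries

Throughout, $X=\mathbb R^n$ carries the Euclidean norm $|\cdot|$, and $\mathbb B[x,r]$ is a closed ball. Derivatives are measured in the operator norm of multilinear mappings. For a symmetric positive definite $S$ we put $|u|_S=\langle Su,u\rangle^{1/2}$. The mapping $F:X\rightrightarrows X$ is maximal monotone, and $N_\Omega$ is the normal cone mapping of a convex set $\Omega$. We set $\operatorname{dist}(0,\emptyset)=\infty$. The letter $C$ denotes constants $\ge1$ that depend only on $p$ and may change from line to line.

**Definition 2.1.** A *linearization method* is a deterministic algorithm that may use any information about $f$, but accesses $F$ only through queries. A query is a pair $(A,b)$ of a matrix and a vector, and the answer is a solution of (2). The *cost* is the number of queries.

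**Definition 2.2.** A mapping $G:X\to X$ is a *saddle mapping* if $G=(\nabla_1\mathcal L,-\nabla_2\mathcal L)$ for a convex–concave function $\mathcal L$ and a given orthogonal decomposition $X=X_1\oplus X_2$. For an integer $p\ge4$, we call $G$ *admissible* if it is monotone on $X$, the derivative $G^{(p-1)}$ is Lipschitz continuous on $X$, and

- **(A)** $p\in\{4,5\}$, or
- **(B)** $G$ is a saddle mapping.

Admissibility is preserved by translations, by positive rescalings, and by adding $\lambda x-w$ with $\lambda\ge0$.

Let $G$ be continuous and monotone. A *certificate* of the inclusion $0\in G(x)+F(x)$ is a pair $(x,y)$ with $y\in G(x)+F(x)$. Its *residual* is $|y|$. If $G$ is $\lambda$-strongly monotone, the inclusion has a unique solution $x^*$ [16, Chapter 12], and every certificate satisfies
$$\lambda|x-x^*|^2\le\langle G(x)-G(x^*),x-x^*\rangle\le\langle y,x-x^*\rangle .\tag{3}$$
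Suppose that $G$ is only monotone, $x^*$ is any solution, and $x_\nu$ solves $0\in G(x)+\nu(x-v)+F(x)$ with $\nu>0$. Then $\langle x_\nu-v,x_\nu-x^*\rangle\le0$, and hence
$$|x_\nu-v|\le|x^*-v|.\tag{4}$$

We keep track of logarithms as follows. A number $\Gamma\ge2$ is fixed; it is specified in Theorem 5.1. A quantity is *moderate* if it lies between $\Gamma^{-C}$ and $\Gamma^C$, and $\tilde O(a)$ stands for at most $Ca(\log 2\Gamma)^C$. In Sections 3 and 4, all moduli of strong monotonicity and all radii are moderate. The distance to the solution, and the Lipschitz constants of single-valued parts on balls of moderate radius, have known moderate upper bounds.

To *solve* an inclusion means to compute a certificate whose residual is below any prescribed moderate tolerance. Our procedures are nested to a fixed depth. The parameters passed to each level, and their reciprocals, are polynomially bounded in those of the preceding level. Hence these conventions are preserved. All arithmetic is exact.

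**Lemma 2.1.** *Let $m\le p$. Suppose that $\varphi:\mathbb R\to\mathbb R$ satisfies $|\varphi|\le\beta$ on $[0,1]$ and that $\varphi^{(m)}$ is $\beta$-Lipschitz. Then $|\varphi^{(i)}(0)|\le C\beta$ for $i\le m$, and $|\varphi(t)|\le C\beta(1+|t|)^{m+1}$ for each $t$.*

*Proof.* The Taylor polynomial of degree $m$ is bounded by $2\beta$ on $[0,1]$, and all norms on such polynomials are equivalent. ∎

**Lemma 2.2.** *Let $x^*$ solve $0\in G(x)+F(x)$, let $r=|v-x^*|$, and let $G$ be $\ell$-Lipschitz on $\mathbb B[x^*,2r]$. If $\nu\ge\ell>0$ and $0\in G(v)+\nu(x-v)+F(x)$, then $|x-v|\le3r$ and $|G(x)-G(v)|\le3\ell r$.*

*Proof.* Monotonicity of $F$ gives $\nu|x-x^*|\le|\nu(v-x^*)-G(v)+G(x^*)|\le2\nu r$. Both claims follow. ∎

With $\nu=\ell$, this query produces a certificate with residual at most $6\ell r$. To solve an inclusion, it is therefore enough to approximate its solution to any moderate accuracy.

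## 3 Acceleration of linearization methods

We first enlarge the region in which a local procedure works.

**Lemma 3.1.** *Let $G$ be $\lambda$-strongly monotone, let $x^*$ solve $0\in G(x)+F(x)$, and let $v\in X$, $r=|v-x^*|$, $\rho>0$, and $c\ge1$. Suppose that for each $\nu\ge0$ the inclusion*
$$0\in G(x)+\nu(x-v)+F(x)\tag{5}$$
*can be solved at cost $c$ from any certificate $(x,y)$ with $|x-v|\le3r+\rho$ and $|y|\le(\lambda+\nu)\rho$. Then $0\in G(x)+F(x)$ can be solved from $v$ at cost $\tilde O(c(1+r/\rho))$. The value of $r$ need not be known.*

*Proof.* Take a moderate $\nu_0\ge\max\{\ell,3\ell r/\rho\}$. Lemma 2.2 gives a certificate of (5) for $\nu_0$ that satisfies the hypothesis. We solve (5) with tolerance $\lambda\rho/2$ for decreasing values of $\nu$.

Let $(x,y)$ be the result for the current $\nu$. By (3) and (4), $|x-v|\le r+\rho/2$. Define $\theta$ and $\nu'$ by
$$\theta=\frac{\rho}{2|x-v|+2\rho},\qquad \lambda+\nu'=\max\Big\{\lambda,\frac{\lambda+\nu}{1+\theta}\Big\}.$$
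Then $(x,\,y-(\nu-\nu')(x-v))$ is a certificate for $\nu'$ with residual at most
$$\lambda\rho/2+\theta(\lambda+\nu')|x-v|\le(\lambda+\nu')\rho .$$
So we can continue with $\nu'$. Since $\theta\ge\rho/(2r+3\rho)$, we reach $\nu=0$ in $\tilde O(1+r/\rho)$ steps. ∎

The next lemma treats a gradient part and a monotone part together. The former is handled as in contracting proximal methods [7], and the latter as in anchored extra-proximal methods [8].

**Lemma 3.2.** *Let $\psi$ be convex and differentiable, let $g$ be monotone, and let $\mu>0$. Suppose that the solution of*
$$0\in\nabla\psi(x)+g(x)+\mu x+F(x)\tag{6}$$
*lies in $\mathbb B[v,R]$. Let $\tau\in(0,\frac12]$ be moderate, and put $\rho=\tau^{3/2}R$. Assume that for each $\lambda\ge\mu/\tau$ and $w\in X$ the inclusion*
$$0\in\tau\nabla\psi(x)+g(x)+\lambda x-w+F(x)\tag{7}$$
*can be solved at cost $c\ge1$ from any certificate $(x,y)$ with $x\in\mathbb B[v,10R]$ and $|y|\le\lambda\rho$. Then (6) can be solved at cost $\tilde O(c/\tau)$.*

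*Proof.* Adding $\nu(x-v)$ to (6) increases $\mu$ and shifts $g$ by a constant. By (4), this preserves the hypotheses. By Lemma 3.1 with radius $R$, we may therefore assume that a certificate of (6) with residual at most $\mu R$ is given. Write it as $(x_0,\nabla\psi(x_0)+y_0+\mu x_0)$ with $y_0\in(g+F)(x_0)$, and put $z_0=x_0$.

Given $(x_j,y_j,z_j)$, we compute $x_{j+1}$, $y_{j+1}\in(g+F)(x_{j+1})$, and $z_{j+1}$ such that
$$\begin{aligned}&x_{j+1}=(1-\tau)x_j+\tau z_{j+1},\\ &e_j:=\tau\nabla\psi(x_{j+1})+y_{j+1}-(1-\tau)y_j+\mu\big(z_{j+1}-(1-\tau)z_j\big),\qquad|e_j|\le\delta .\end{aligned}\tag{8}$$
After eliminating $z_{j+1}$, this means solving (7) with $\lambda=\mu/\tau$ and tolerance $\delta$.

Let $x^*$ solve (6) and put $y^*=-\nabla\psi(x^*)-\mu x^*$. Write $u_j=x_j-x^*$, $\eta_j=y_j-y^*$, $\zeta_j=z_j-x^*$, and
$$\psi_j=\psi(x_j)-\psi(x^*)-\langle\nabla\psi(x^*),u_j\rangle,\qquad E_j=\psi_j+\langle\eta_j,u_j\rangle+\tfrac\mu2|\zeta_j|^2 .$$
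All three terms of $E_j$ are nonnegative. By convexity and (3),
$$E_0\le\langle\nabla\psi(x_0)+y_0+\mu x_0,u_0\rangle\le\mu R^2 .$$

We have $\tau\zeta_{j+1}=u_{j+1}-(1-\tau)u_j$. Using convexity of $\psi$ in the first line, and expanding the other two, we get
$$\begin{aligned}\tau\langle\nabla\psi(x_{j+1})-\nabla\psi(x^*),\zeta_{j+1}\rangle&\ge\psi_{j+1}-(1-\tau)\psi_j,\\ \langle\eta_{j+1}-(1-\tau)\eta_j,\zeta_{j+1}\rangle&=\langle\eta_{j+1},u_{j+1}\rangle-(1-\tau)\langle\eta_j,u_j\rangle+\tfrac{1-\tau}\tau\langle\eta_{j+1}-\eta_j,u_{j+1}-u_j\rangle,\\ 2\langle\zeta_{j+1}-(1-\tau)\zeta_j,\zeta_{j+1}\rangle&=(1+\tau)|\zeta_{j+1}|^2-(1-\tau)|\zeta_j|^2+(1-\tau)|z_{j+1}-z_j|^2 .\end{aligned}$$
The last term of the second line is nonnegative by monotonicity. With the weights $1,1,\mu/2$, the left-hand sides add up to
$$\langle e_j,\zeta_{j+1}\rangle\le\frac{\mu\tau}2|\zeta_{j+1}|^2+\frac{\delta^2}{2\mu\tau}.$$
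Hence
$$E_{j+1}+\frac\mu4|z_{j+1}-z_j|^2\le(1-\tau)E_j+\frac{\delta^2}{2\mu\tau}.\tag{9}$$
For $k=\tilde O(1/\tau)$ and a sufficiently small moderate $\delta\le\mu\rho$, the point $z_k$ approximates $x^*$ to the required accuracy. Moreover,
$$E_j\le2\mu R^2,\qquad\sum_{j<k}|z_{j+1}-z_j|^2\le5R^2 .$$

We perform the step (8) by Lemma 3.1, starting at the predictor $v_j=(1-\tau)x_j+\tau z_j$. Let $r_j$ be the distance from $v_j$ to the exact solution of this step. All $z_j$, $x_j$, and $v_j$ lie in $\mathbb B[x^*,2R]$. Applying (9) to the exact solution gives $r_j\le4\tau R\le2R$. Thus Lemma 3.1 calls the assumed procedure only at points of $\mathbb B[v,10R]$.

By (3), we also have $r_j\le\tau|z_{j+1}-z_j|+\rho$. The Cauchy–Schwarz inequality yields
$$\sum_{j<k}(1+r_j/\rho)\le2k+\tau R\sqrt{5k}/\rho=\tilde O(1/\tau).\qquad∎$$

If $g$ is affine, then (7) can be solved with a frozen matrix. The estimate of $\psi'''$ used below is due to Nesterov [14].

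**Proposition 3.1.** *Let $\psi$ be convex, let $g$ be affine and monotone, and let the solution of (6) lie in $\mathbb B[v,R]$. If $\psi'''$ is $L$-Lipschitz on $\mathbb B[v,20R]$, then (6) can be solved at cost $\tilde O\big((1+LR^2/\mu)^{1/5}\big)$.*

*Proof.* Take $\tau=\frac12(1+LR^2/\mu)^{-1/5}$ in Lemma 3.2. Then $32\tau L\rho^2\le\mu/\tau\le\lambda$. Let $(x_0,y)$ be a certificate of (7) as in that lemma. Put $\chi=\tau\psi+\frac\lambda2|\cdot|^2$ and $H=\chi''(x_0)\succeq\lambda I$. For $|h|\le8\rho$, Taylor's formula gives
$$0\preceq\tau\psi''(x_0\pm h)\preceq H\pm\chi'''(x_0)h .$$
For $|h|\le2\rho$ it follows that $\pm\chi'''(x_0)h\preceq H/4$, and so
$$\pm(\chi''(x_0+h)-H)\preceq H/4+2\tau L\rho^2I\preceq H/2.\tag{10}$$

Let $\Xi(x)$ be the solution $x'$ of the linearized inclusion
$$0\in\nabla\chi(x)+H(x'-x)+g(x')-w+F(x').$$
Monotonicity of $g+F$ gives $|\Xi(x_0)-x_0|_H\le|y|_{H^{-1}}\le\sqrt\lambda\rho$ and
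$$|\Xi(x)-\Xi(\tilde x)|_H\le|H(x-\tilde x)-\nabla\chi(x)+\nabla\chi(\tilde x)|_{H^{-1}} .$$
The set $\{x:|x-x_0|_H\le2\sqrt\lambda\rho\}$ lies in $\mathbb B[x_0,2\rho]$. By (10), $\Xi$ maps it into itself and contracts it with the factor $\frac12$ in $|\cdot|_H$. The fixed point solves (7). Hence Lemma 3.2 applies with $c=\tilde O(1)$. ∎

The proposition holds for every scalar product on $X$, and we shall use this freedom.

## 4 Local convergence

We call an admissible $G$ *normalized* if it is $1$-strongly monotone and $G^{(p-1)}$ is $1$-Lipschitz. For such $G$, write $G'(0)=S+W$ with $S\succeq I$ symmetric and $W$ skew. Put
$$g(u)=G(u)-G(0)-Wu,\qquad d(x,x')=\langle G(x)-G(x'),x-x'\rangle,\qquad d(u)=d(u,0).$$
Then $g$ is monotone, $d(u)=\langle g(u),u\rangle\ge|u|^2$, and
$$d(su)\le s\,d(u)\quad\text{for each } s\in[0,1].\tag{11}$$
The point of the following lemma is that its constant does not depend on the lower derivatives of $G$.

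**Lemma 4.1.** *Let $G$ be normalized and let $u,v\in X$. Suppose that either*

(a) *$d(u)\le1$ and $d(v)\le1$; or*

(b) *$G$ is a saddle mapping, $u\in X_1$, $v\in X_2$, and $d(u+v)\le1$.*

*Then, for all $s,t\in\mathbb R$,*
$$|\langle g(su+tv),u\rangle|+|\langle g(su+tv),v\rangle|\le C(1+|s|+|t|)^p .$$

*Proof.* In both cases $|u|,|v|\le1$. Define $\Phi:\mathbb R^2\to\mathbb R^2$ by
$$\Phi(s,t)=\big(\langle g(su+tv),u\rangle,\langle g(su+tv),v\rangle\big).$$
This mapping is monotone, $\Phi(0)=0$, the matrix $\Phi'(0)$ is symmetric, and $\Phi^{(p-1)}$ is $C$-Lipschitz. In case (b), the symmetric part of $\Phi'$ is everywhere diagonal. It suffices to bound by $C$ the coefficients of the Taylor polynomial of $\Phi$ of degree $p-1$ at the origin.

Suppose that no such bound exists. Take a sequence of these mappings, arising in any dimensions, whose largest coefficients tend to infinity in modulus. Divide each mapping by that modulus. A subsequence converges in $C^1$ on bounded sets to a nonzero monotone polynomial mapping $\Pi$, with $\Pi(0)=0$ and $\Pi'(0)$ symmetric. Moreover, $\langle\Pi(e),e\rangle=0$ for $e=(1,0)$ and $e=(0,1)$ in case (a), and for $e=(1,1)$ in case (b).

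Fix such an $e$. The polynomial $t\mapsto\langle\Pi(te),e\rangle$ is nondecreasing and vanishes at $0$ and $1$, so it vanishes identically. Monotonicity between $a$ and $te$ gives
$$0\le\langle\Pi(a),a\rangle-t\langle\Pi(a),e\rangle-\langle\Pi(te),a\rangle\quad\text{for all } a\in\mathbb R^2,\ t\in\mathbb R.\tag{12}$$
Using both $a$ and $-a$, we see that the polynomial $t\mapsto\langle\Pi(te),a\rangle$ lies between two affine functions. Hence $\Pi(te)=t\Pi(e)$. The right-hand side of (12) is now affine in $t$, so its slope vanishes:
$$\langle\Pi(a),e\rangle=-\langle\Pi(e),a\rangle .$$
Differentiating in the direction $e$ gives $\langle\Pi'(a)e,e\rangle=0$ for each $a$.

The symmetric part of $\Pi'(a)$ is positive semidefinite, and it is diagonal in case (b). It therefore vanishes in both cases. Thus $\Pi_1$ depends only on $a_2$, $\Pi_2$ depends only on $a_1$, and $\Pi_1'(a_2)=-\Pi_2'(a_1)$. So $\Pi$ is linear and skew. Since $\Pi'(0)$ is symmetric, $\Pi=0$, a contradiction. ∎

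We now define a convex function equivalent to $d$.

In case (A), put
$$\omega(u)=\tfrac12|u|_S^2+T(u)+2|u|_S^4,\qquad T(u)=\tfrac16\langle G'''(0)(u,u,u),u\rangle,\qquad\Sigma=S .$$
In case (B), put
$$\omega(u)=\mathcal L(u_1,0)-\mathcal L(0,u_2)-\langle G(0),u\rangle,\qquad\Sigma=I,$$
where $u=u_1+u_2$ with $u_i\in X_i$. In both cases $\omega(0)=0$, $\nabla\omega(0)=0$, and $\omega^{(p)}$ is $C$-Lipschitz.

**Lemma 4.2.** *Let $G$ be normalized. Then $\omega-\frac12|\cdot|_\Sigma^2$ is convex. Moreover, $d(u)\le1$ implies $\omega(u)\le C$, and $\omega(u)\le1$ implies $d(u)\le C$.*

*Proof.* *Case (A).* Put $\beta(h,k)=\frac12\langle G'''(0)(h,h,k),k\rangle$. The Taylor terms of $G'$ that are odd in $h$ cancel in $G'(h)+G'(-h)$. Since $p\le5$, for $|h|=1$ we obtain
$$|k|^2\le\tfrac12\langle(G'(h)+G'(-h))k,k\rangle\le|k|_S^2+\beta(h,k)+\tfrac16|k|^2 .$$
By homogeneity, $\beta(h,k)\ge-|h|_S^2|k|_S^2$ for all $h$ and $k$. Expanding $T(u+th)$ in $t$ gives
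$$T''(u)(h,h)=2\beta(u,h)+2\beta(h,u)\ge-4|u|_S^2|h|_S^2 .$$
The second derivative of $|u|_S^4$ in the direction $h$ is at least $4|u|_S^2|h|_S^2$. This proves convexity.

Let $d(u)\le1$. Then $|u|\le1$, and $s\mapsto\langle g(su),u\rangle$ takes values in $[0,1]$ on $[0,1]$. Its Taylor coefficients include $|u|_S^2$ and $T(u)$, so Lemma 2.1 gives $\omega(u)\le C$.

Conversely, let $\omega(u)\le1$. Then $|u|_S^2\le2$ and $T(u)\le1$. Hence
$$d(u)\le d(u)+d(-u)\le2|u|_S^2+2T(u)+|u|^{p+1}\le C .$$

*Case (B).* The Hessian of $\omega$ consists of diagonal blocks of $G'(u_1)$ and $G'(u_2)$, so $\omega''\succeq I$. We have $\omega(u)=\omega(u_1)+\omega(u_2)$ and $d(u_i)=\langle\nabla\omega(u_i),u_i\rangle$. By convexity,
$$\omega(u_i)\le d(u_i)\le\omega(2u_i).$$
If $d(u)\le1$, then Lemma 4.1(b) gives $d(u_i)\le C$, and so $\omega(u)\le C$. If $\omega(u)\le1$, then Lemma 2.1 gives $\omega(2u_i)\le C$. By (11), $d(u_i/C)\le1$, and Lemma 4.1(a) yields $d(u)\le C$. ∎

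Let $\|\cdot\|$ be the norm on $X$ with the unit ball $\{u:\omega(u)\le1,\ \omega(-u)\le1\}$. Let
$$\Delta(a,b)=\omega(a)-\omega(b)-\langle\nabla\omega(b),a-b\rangle$$
be the Bregman distance. Then $|u|\le\sqrt2\|u\|$ and $\Delta(a,b)\ge\frac12|a-b|_\Sigma^2$.

**Lemma 4.3.** *Let $G$ be normalized. Then, for all $u,v,a,b\in X$:*

(i) *$\|u\|\le C(1+\omega(u))$, $\ \|u\|\le C(1+d(u))$, and $\omega(u)\le C(1+\|u\|)^{p+1}$.*

(ii) *$|\langle g(u),v\rangle|\le C(1+\|u\|)^p\|v\|$.*

(iii) *If $\Delta(a,b)\le M$ and $\min\{\omega(a),\omega(b)\}\le M$, then $\|a-b\|\le C_M\Delta(a,b)^{1/(p+1)}$.*

(iv) *If $\omega(b)\le M$, then $\|a-b\|\le C_M\big(\Delta(a,b)^{1/(p+1)}+\Delta(a,b)\big)$.*

*Here $M\ge1$, and $C_M$ depends only on $M$ and $p$.*

*Proof.* (i) If $\omega(u)\le1$, then $|u|\le\sqrt2$, and Lemma 2.1 gives $\omega(tu)\le C(1+|t|)^{p+1}$ for each real $t$. This implies the third inequality. With $t=-1$ and convexity, it also gives $\|u\|\le C$. For general $u$, apply this to $u/(1+\omega(u))$ to get the first inequality. The second follows from the first, from Lemma 4.2, and from (11) with $s=1/(1+d(u))$.

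(ii) If $\|u\|=\|v\|=1$, then Lemma 4.2 and (11) give $d(u/C)\le1$ and $d(v/C)\le1$. Now use Lemma 4.1(a).

(iii) Let $h=a-b\ne0$, $\gamma=\Delta(a,b)$, and $\varphi(t)=\Delta(b+th,b)$. Then $0\le\varphi\le\gamma$ on $[0,1]$. Since $|h|^2\le2\gamma$, the Lipschitz constant of $\varphi^{(p)}$ is at most $C|h|^{p+1}\le C_M\gamma$. By Lemma 2.1,
$$\varphi\le C_M\ \text{ on }[-\theta,\theta],\qquad\text{where }\theta=2(M/\gamma)^{1/(p+1)}\ge2 .$$
The affine function $\omega(b+th)-\varphi(t)$ is at least $-C_M$ on this interval, and at most $M$ at $t=0$ or at $t=1$. Both points are convex combinations of $\pm\theta$ with weights at least $\frac14$. Hence $\omega(b\pm\theta h)\le C_M$, and (i) gives $\theta\|h\|\le C_M$.

(iv) If $\gamma\le1$, use (iii). Otherwise $\Delta(b+h/\gamma,b)\le1$ by convexity, and (iii) gives $\|h\|\le C_M\gamma$. ∎

We can now show that, locally, an admissible mapping is no more expensive than a gradient.

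**Theorem 4.1.** *There is $C_*>0$, depending only on $p$, with the following property. Let $G$ be admissible and $\lambda$-strongly monotone, let $G^{(p-1)}$ be $L_p$-Lipschitz, and let $L_p\rho^{p-1}\le\lambda$. Let $(x_0,y_0)$ be a certificate of $0\in G(x)+F(x)$ with $|y_0|\le\lambda\rho$. Suppose that the norm of $G'''$ is at most $L$ on $\mathbb B[x_0,C_*\rho]$. Then the inclusion can be solved at cost $\tilde O\big((1+L\rho^2/\lambda)^{1/5}\big)$.*

*Proof.* Let $x^*$ be the solution. By (3), $d(x_0,x^*)\le\lambda\rho^2$. It suffices to prove the following claim and to apply it $\tilde O(1)$ times.

> Given $z$ and $r\le\rho$ with $d(z,x^*)\le\lambda r^2$, we can find $z_+$ with $d(z_+,x^*)\le\lambda r^2/4$ at the stated cost.

Note that $|z-x_0|\le2\rho$. Replace $G$ by $u\mapsto G(z+ru)/(\lambda r)$, and transform $F$ in the same way. Then $G$ is normalized and $d(x^*)\le1$. The bound on $G'''$ becomes at most $\Lambda:=L\rho^2/\lambda$. By Lemma 4.2, $\omega(x^*)\le C_0$ for a constant $C_0$.

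*The iteration.* Let $K$ be a large constant, chosen below; the constants $C$ do not depend on it. Starting from $w_0=0$, compute $w_{j+1}$ and $e_j$ such that $|e_j|\le1/K$ and
$$e_j\in K\big(\nabla\omega(w_{j+1})-\nabla\omega(w_j)\big)+G(w_j)+W(w_{j+1}-w_j)+F(w_{j+1}).\tag{13}$$
We have
$$G(w_j)+W(w_{j+1}-w_j)-G(x^*)=g(w_j)-g(x^*)+W(w_{j+1}-x^*).$$
Test (13) and $0\in G(x^*)+F(x^*)$ with $w_{j+1}-x^*$. Since $F$ is monotone and $W$ is skew, the three-point identity for $\Delta$ gives
$$\begin{aligned}K\Delta(x^*,w_{j+1})+d(w_j,x^*)\le{}&K\Delta(x^*,w_j)-K\Delta(w_{j+1},w_j)\\&-\langle g(w_j)-g(x^*),w_{j+1}-w_j\rangle+\langle e_j,w_{j+1}-x^*\rangle .\end{aligned}$$

Suppose that
$$\Delta(x^*,w_j)\le C_0+1.\tag{14}$$
By Lemma 4.3(i) and (iii), the numbers $\|x^*\|$, $\|w_j\|$, and $\omega(w_j)$ are at most $C$. Put $\gamma=\Delta(w_{j+1},w_j)$. By Lemma 4.3(ii) and (iv), the last three terms above add up to at most
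$$-K\gamma+C\|w_{j+1}-w_j\|+C/K\le-K\gamma+C\big(\gamma^{1/(p+1)}+\gamma\big)+C/K .$$
Maximizing over $\gamma\ge0$, we find a constant $C_1$ such that, for all large $K$,
$$K\Delta(x^*,w_{j+1})+d(w_j,x^*)\le K\Delta(x^*,w_j)+C_1K^{-1/p}.\tag{15}$$
Put $J=\lfloor K^{1+1/p}/C_1\rfloor$. Since $\Delta(x^*,w_0)=\omega(x^*)\le C_0$, induction proves (14) for each $j\le J$. Summing (15), we find a constant $C_2$ such that
$$\frac1J\sum_{j<J}d(w_j,x^*)\le\eta:=C_2K^{-1/p}.$$

*Averaging.* Put $z_+=\frac1J\sum_{j<J}w_j$. For $\eta\le1$, the mapping $\hat G(u)=G(x^*+\sqrt\eta\,u)/\sqrt\eta$ is normalized. Denote its associated objects by $\hat d$ and $\|\cdot\|_\wedge$.

The points $u_j=(w_j-x^*)/\sqrt\eta$ satisfy $\frac1J\sum_{j<J}\hat d(u_j)\le1$. By Lemma 4.3(i) and the triangle inequality, their mean $\bar u$ satisfies $\|\bar u\|_\wedge\le C$. Lemma 4.3(ii) gives $\hat d(\bar u)\le C$, that is, $d(z_+,x^*)\le C\eta$. We now fix $K$ so large that $C\eta\le\frac14$. Then $K$ and $J$ depend only on $p$.

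*The cost.* Multiply (13) by $\Sigma^{-1}$ and use the scalar product $\langle\Sigma\,\cdot,\cdot\rangle$. In this scalar product, $\Sigma^{-1}W$ is skew and $\Sigma^{-1}F$ is maximal monotone. We obtain an inclusion of the form (6) with
$$\psi=K\big(\omega-\tfrac12|\cdot|_\Sigma^2\big),\qquad\mu=K,$$
and an affine monotone part. Its exact solution also satisfies (14), so it has $\Sigma$-norm at most a constant $R$.

Since $\Sigma\succeq I$, the definition of $\omega$ shows that $\psi'''$ is $CK(1+\Lambda)$-Lipschitz in the $\Sigma$-norm on the ball of radius $20R$ about the origin, provided that $C_*\ge20R+2$. By Proposition 3.1, each of the $J$ steps costs $\tilde O((1+\Lambda)^{1/5})$. After multiplication by $\Sigma$ and undoing the rescaling, every query has the form (2). ∎

**Remark 4.1.** In case (B), the gradient and the Hessian of $\omega$ are blocks of values of $G$ and $G'$. In case (A), they also involve $G'''(0)(u)$, a directional derivative of $G''$. As in the Josephy–Halley method, the higher derivative enters only through the data $(A,b)$ of a linearized inclusion.

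## 5 Global convergence

**Theorem 5.1.** *Let $p\ge4$ be an integer and let $F:X\rightrightarrows X$ be maximal monotone. Let $f:X\to X$ be monotone, with $f^{(p-1)}$ Lipschitz continuous on $X$ with constant $L_p$. Assume that $p\in\{4,5\}$ or that $f$ is a saddle mapping. Suppose that (1) has a solution in $\mathbb B[x_0,D]$. For $1\le j<p$, let $L_j$ bound the norm of $f^{(j)}(x_0)$. Given $\varepsilon>0$, put*
$$Q=\max_{3\le j\le p}\frac{L_jD^j}\varepsilon,\qquad Q_p=\frac{L_pD^p}\varepsilon,\qquad\Gamma=2+\max_{1\le j\le p}\frac{L_jD^j}\varepsilon .$$
*Then there is a linearization method which, given $x_0$, $D$, $\varepsilon$, and $L_1,\dots,L_p$, finds $x$ and $y\in f(x)+F(x)$ with $|y|\le\varepsilon$ at cost at most*
$$C\,(1+Q)^{1/5}\,(1+Q_p)^{2/(15p-5)}\,(\log 2\Gamma)^C,$$
*where $C$ depends only on $p$. If $f$ is a gradient, the factor containing $Q_p$ can be omitted.*

*All matrices in the queries are strongly monotone. Each query needs a bounded number of evaluations of $f$, $f'$, and directional derivatives of $f''$. For saddle mappings, $f$ and $f'$ suffice.*

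*Proof.* Replace $f$ by $u\mapsto f(x_0+Du)/\varepsilon$, and transform $F$ in the same way. Thus we may assume that $x_0=0$ and $D=\varepsilon=1$. By Taylor's formula, the norm of $f'''$ is at most $CQ$ on $\mathbb B[0,20+C_*]$. Likewise, $f$ has a moderate Lipschitz constant on each ball of moderate radius about the origin.

By (4), the solution of
$$0\in f(x)+\tfrac14x+F(x)\tag{16}$$
lies in $\mathbb B[0,1]$. By (3), a certificate $(x,y')$ of (16) with $|y'|\le\frac14$ has $|x|\le2$. It therefore yields a certificate of (1) with residual at most $\frac34$.

To solve (16), apply Lemma 3.2 with $\psi=0$, $g=f$, $\mu=\frac14$, $v=0$, $R=1$, and
$$\tau=\tfrac12(1+Q_p)^{-2/(3p-1)} .$$
For $\rho=\tau^{3/2}$ and $\lambda\ge1/(4\tau)$ we have
$$Q_p\rho^{p-1}/\lambda\le4Q_p\tau^{(3p-1)/2}\le1,\qquad\rho^2/\lambda\le4\tau^4 .$$
So Theorem 4.1, applied to $G(x)=f(x)+\lambda x-w$, verifies the hypothesis of Lemma 3.2 with $c=\tilde O((1+Q\tau^4)^{1/5})$. The total cost is
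$$\tilde O\big(\tau^{-1/5}(\tau^{-4}+Q)^{1/5}\big).$$
Since $Q_p\le Q$ and $8/(3p-1)\le1$, we have $\tau^{-4}\le16(1+Q)$. This gives the asserted bound.

If $f$ is a gradient, apply Proposition 3.1 directly to (16). Finally, all queries are made in Lemma 2.2 or in the proof of Proposition 3.1. Together with Remark 4.1, this proves the remaining assertions. ∎

For a fixed problem, the bound is $\tilde O(\varepsilon^{-(3p+1)/(15p-5)})$. For general monotone mappings, this is $\tilde O(\varepsilon^{-13/55})$ when $p=4$ and $\tilde O(\varepsilon^{-8/35})$ when $p=5$. For saddle mappings, the exponent tends to $1/5$ as $p\to\infty$.

## 6 Lower bound for linearization methods

In this section $e_1,\dots,e_n$ is the standard basis and $\|x\|_4=(\sum_ix_i^4)^{1/4}$. The construction uses the fact that a linear mapping cannot penalize all sparse vectors without also penalizing some flat ones.

**Lemma 6.1.** *Let $A$ be any $n\times n$ matrix, and let $V\subset\mathbb R^n$ be a subspace of dimension at most $q$, where $q\ge1$. Then there are an index $\iota$ and vectors $s,\xi\in V^\perp$ such that*
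$$|s|\le1,\quad|\xi|\le1,\quad|s-e_\iota|^2\le\frac{2q}n,\quad\|\xi\|_4^4\le\frac3n,\quad\langle A(\xi+s),4\xi-s\rangle\ge0 .$$

*Proof.* Let $P$ be the orthogonal projector onto $V^\perp$, and put $a(x)=\langle APx,Px\rangle$. Since $\sum_i|e_i-Pe_i|^2\le q$, the set
$$\mathcal I=\{i:|e_i-Pe_i|^2\le2q/n\}$$
has at least $n/2$ elements. Let $t$ be the mean of $a(e_i)$ over $\mathcal I$. Choose $\iota\in\mathcal I$ with $a(e_\iota)\le t$, and put $s=Pe_\iota$. If $t\le0$, take $\xi=0$.

If $t>0$, let $\sigma=n^{-1/2}\sum_{i\in\mathcal I}\pm e_i$ with independent uniform signs. Then $|\sigma|\le1$ and
$$\mathbb E\,a(\sigma)\ge t/2,\qquad\mathbb E\|P\sigma\|_4^4=\sum_i\mathbb E\langle Pe_i,\sigma\rangle^4\le3/n .$$
Hence some choice of the signs satisfies
$$\kappa:=4a(\sigma)/t\ge1+\tfrac n3\|P\sigma\|_4^4 .$$
Put $\xi=\pm P\sigma/\sqrt\kappa$. Then $|\xi|\le1$, $\|\xi\|_4^4\le3/n$, and $4\langle A\xi,\xi\rangle=t\ge\langle As,s\rangle$. It remains to choose the sign of $\xi$ so that $4\langle As,\xi\rangle-\langle A\xi,s\rangle\ge0$. ∎

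**Theorem 6.1.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge1$, $n\ge Ck^7$, $L>0$, and $D>0$, and let*
$$f(x)=\tfrac L6(x_1^3,\dots,x_n^3).$$
*For each linearization method of cost at most $k$, there are a simplex $\Omega\subset\mathbb B[0,D]$ and correct answers to its queries for $F=N_\Omega$ such that its output $\hat x$ satisfies*
$$\operatorname{dist}\big(0,f(\hat x)+N_\Omega(\hat x)\big)\ge c\,LD^3k^{-5}.$$
*The matrices in the queries are arbitrary. If they are strongly monotone, the answers are uniquely determined by $\Omega$.*

*Proof.* We may assume that exactly $k$ queries are made. Put $m=16k$. By rescaling, it suffices to consider $L=6$ and $D=5\sqrt m$. Then $f=\nabla\Psi$ with $\Psi=\frac14\|\cdot\|_4^4$.

We choose pairs $(s_j,\xi_j)$, $j=1,\dots,m$, successively, and put
$$v_j=5\sum_{l<j}\xi_l+\xi_j+s_j,\qquad\Omega_j=\operatorname{conv}\{v_1,\dots,v_j\},\qquad\Omega=\Omega_m .$$

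*The construction.* For $j\le k$, let $(A_j,b_j)$ be the $j$th query. For $j>k$, put $(A_j,b_j)=(I,\hat x)$. At step $j$, let $V_j$ be spanned by $b_j$ and by the vectors
$$s_l,\quad\xi_l,\quad A_js_l,\quad A_j\xi_l,\quad y^l\qquad(l<j),$$
where $y^l$ is defined below. Then $\dim V_j\le5m$. Apply Lemma 6.1 to $A_j$ and $V_j$ to obtain $\iota_j$, $s_j$, and $\xi_j$.

Since $\Omega_j$ is compact and convex, the inclusion $0\in b_j+A_jx+N_{\Omega_j}(x)$ has a solution $x^j$. Put $y^j=b_j+A_jx^j$. For $j\le k$, the point $x^j$ is our answer to the query.

*The answers are correct for $\Omega$.* We must show that $\langle y^j,v_i-x^j\rangle\ge0$ for each $i$. For $i\le j$ this holds by the choice of $x^j$.

Let $i>j$, and let $\theta\ge0$ be the weight of $v_j$ in $x^j$. The vector $x^j-\theta(\xi_j+s_j)$ lies in the span of the earlier pairs. Hence $y^j-\theta A_j(\xi_j+s_j)\in V_j$. Further, $v_i-v_j$ equals $4\xi_j-s_j$ plus a combination of later pairs, and these are orthogonal to $y^j$. Therefore
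$$\langle y^j,v_i-x^j\rangle\ge\langle y^j,v_i-v_j\rangle=\theta\langle A_j(\xi_j+s_j),4\xi_j-s_j\rangle\ge0 .$$

*The geometry of $\Omega$.* Different pairs are mutually orthogonal, so $|v_j|^2\le25m=D^2$. If $C$ is large enough, then
$$\|v_j-e_{\iota_j}\|_4\le5m(3/n)^{1/4}+(10m/n)^{1/2}\le\tfrac18k^{-3/4}.\tag{17}$$
The same estimate gives $|s_j-e_{\iota_j}|\le\frac18$ and $\xi_j+s_j\ne0$. As the $s_j$ are orthogonal, the indices $\iota_j$ are distinct. The vertices $v_j$ are linearly independent, so $\Omega$ is a simplex.

*The residual.* If $\hat x\notin\Omega$, the residual is infinite. Otherwise, write $\hat x=\sum_j\theta_jv_j$ as a convex combination, and let $i$ be the largest index with $\theta_i>0$. Then
$$\langle\hat x,\xi_i+s_i\rangle=\theta_i|\xi_i+s_i|^2>0 .$$
Since $\hat x\in V_j$ for each $j>k$, it follows that $i\le k$.

Let $x'$ be the mean of all $m$ vertices. By (17),
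$$\|\hat x\|_4\ge\tfrac78k^{-3/4},\qquad\|x'\|_4\le m^{-3/4}+\tfrac18k^{-3/4}=\tfrac14k^{-3/4}.$$
For each $y\in f(\hat x)+N_\Omega(\hat x)$, convexity gives
$$2D|y|\ge\langle y,\hat x-x'\rangle\ge\Psi(\hat x)-\Psi(x')\ge\tfrac17k^{-3}.$$
Since $D=20\sqrt k$, this is the asserted inequality. ∎

The mapping in Theorem 6.1 is a cubic polynomial, the gradient of a convex function, and a saddle mapping. With $x_0=0$, it has $Q=LD^3/\varepsilon$, $\Gamma=2+Q$, and $Q_p=0$ for every $p\ge4$. Combining the two main theorems gives the following.

**Proposition 6.1.** *Consider one of the following classes, with $F$ an arbitrary maximal monotone mapping:*

(i) *monotone polynomial mappings $f$ of degree at most three;*

(ii) *polynomial saddle mappings $f$ of degree at most $p-1$, where $p\ge4$ is fixed;*

(iii) *gradients $f$ of convex functions with Lipschitz $f^{(p-1)}$, where $p\ge4$ is fixed.*

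*For large $Q$, the optimal worst-case cost of linearization methods, over all dimensions, lies between $cQ^{1/5}$ and $CQ^{1/5}(\log2\Gamma)^C$.*

*Proof.* The upper bound is Theorem 5.1, with $L_p=0$ in (i) and (ii). The lower bound is Theorem 6.1. ∎

**Remark 6.1.** For $p\ge4$, the optimal tensor methods need only $\tilde O(\varepsilon^{-2/(3p-1)})$ steps, and $2/(3p-1)<1/5$. Their steps therefore cannot in general be implemented deterministically, uniformly in the dimension, by polylogarithmically many linearized inclusions. This answers the implementation question of [1] negatively for $p\ge4$ within Definition 2.1. It does not exclude implementations that use an explicit description of $F$, for example $F=\{0\}$.

## 7 Conclusion

For monotone generalized equations, no amount of information about $f$ allows a deterministic method based on linearized inclusions to guarantee a dimension-free residual below order $k^{-5}$ after $k$ subproblems (Theorem 6.1). Up to logarithms, this rate is attained for monotone cubic mappings, polynomial saddle mappings, and sufficiently smooth gradients (Proposition 6.1). For saddle mappings it is approached as the smoothness grows, and a Lipschitz third derivative already takes general monotone mappings past $k^{-4}$ (Theorem 5.1).

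Several questions remain open. For nonpolynomial mappings that are not gradients, our upper and lower exponents differ at each finite $p$. For general monotone mappings and $p>5$, Lemma 4.1(a) remains valid with the same proof, but we have no computable convex function equivalent to $d$. Our proofs also use monotonicity of $f$ outside the domain of $F$. Finally, the constant in Lemma 4.1 comes from a compactness argument, so a practical method would require explicit constants or an adaptive choice of the parameters.
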